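\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\underline{\mathrm{OBJ}}}
\newcommand{\hi}{\overline{\mathrm{OBJ}}}
\newcommand{\slk}{\mathrm{sl}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\by}{\mathbf y}

\title{Persuading a Behavioral Agent Without a Gap:\\
Arbitrary Instances and a Sharp Smoothed Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

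\begin{abstract}
How far can the value of a Bayesian persuasion problem move if the receiver may take any action within $\gamma$ of optimal? Chen and Lin bounded the change by $\gamma/(\mu_{\min}\Delta)$, where $\mu_{\min}$ is the smallest prior probability and $\Delta$ is a gap in the receiver's utility. They later replaced $\Delta$ by the inducibility gap. Both bounds grow with the number of states, and both exclude dominated actions.
We show three things.
(1) There is an explicit bound that holds for every instance with $n$ actions, on any state space, and for all sender utilities at once. It implies the earlier bounds, and it vanishes with $\gamma$ whenever any bound of this kind does.
(2) If the receiver's utility for each action is shifted by an independent random constant with density at most $1/\sigma$, then the expectation of this bound is at most $n\eps(e\ln(1/\eps)+4)$, where $\eps=\gamma/\sigma\le 1$. This does not depend on the prior, the number of states, or the original utilities.
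(3) The estimate is optimal, including the logarithm and the leading constant $e$, when $\ln(1/\eps)\ll n\le \eps^{-o(1)}$.
As an application, we obtain guarantees against learning receivers that contain no instance-dependent constant.
\end{abstract}

\section{Introduction}
In Bayesian persuasion \cite{KG}, a sender commits to a way of disclosing information about an unknown state, and a receiver acts on what is disclosed. The sender's optimal utility $\OPT$ is computed for a receiver who optimizes exactly and resolves ties as the sender wishes. Optimal schemes tend to leave the receiver indifferent, so it matters whether $\OPT$ still describes the game when the receiver makes small mistakes.

Chen and Lin \cite{CL} studied a receiver who, with probability at least $1-\delta$, takes some action within $\gamma$ of optimal. Let $\lo$ and $\hi$ be the sender's optimal utilities against the least and the most favorable such receiver. Their main theorem states that
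\begin{equation}\label{eq:CL}
\OPT-\frac{\gamma}{\mu_{\min}\Delta}-\delta\ \le\ \lo\ \le\ \hi\ \le\ \OPT+\frac{\gamma}{\mu_{\min}\Delta}+\delta
\end{equation}
for every sender utility with values in $[0,1]$. It assumes that there are finitely many states, each with prior probability at least $\mu_{\min}$; that in each state one action beats all others by at least $\Delta>0$; and that each action is the best one in some state. Lin and Chen \cite{LC} later obtained errors of order $\gamma/(\mu_{\min}G)$ under the weaker assumption of an \emph{inducibility gap} $G>0$, which means that each action beats all others by $G$ at some belief. To our knowledge this is the best general bound available.

Since $1/\mu_{\min}$ is at least the number of states, these results say nothing about large or continuous state spaces. They also do not apply once a single action is dominated. This paper removes both restrictions.

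\paragraph{\bf A bound for every instance}
We first ask which quantity should replace $\mu_{\min}\Delta$. We attach two numbers to each action. Its \emph{reach} is the largest probability with which it can be recommended. Its \emph{reserve} is the largest total incentive, probability times advantage, that a recommendation of it can carry. An action with a large reserve can cheaply be made strictly attractive, and an action with a small reach can cheaply be given up. Making this choice action by action gives \emph{a version of \eqref{eq:CL} with no assumption on the prior or on the receiver's preferences} (Theorem~\ref{thm:main}(i)). Some instances are truly fragile, however, and on them any valid bound must be large.

\begin{example}\label{ex:fragile}
Let $0<\gamma<1/2$. The states $\omega_1,\omega_2,\omega_3$ have probabilities $\gamma^2$, $1-2\gamma^2$, $\gamma^2$, and the utilities are as follows.
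\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
sender & $\omega_1$ & $\omega_2$ & $\omega_3$\\\hline
$a_1$ & $1$ & $1$ & $1$\\\hline
$a_2$ & $0$ & $0$ & $0$\\\hline
\end{tabular}\qquad
\begin{tabular}{|l|c|c|c|}\hline
receiver & $\omega_1$ & $\omega_2$ & $\omega_3$\\\hline
$a_1$ & $1$ & $0$ & $0$\\\hline
$a_2$ & $0$ & $0$ & $1$\\\hline
\end{tabular}
\end{center}
The inducibility gap is $1$, and revealing nothing gives $\OPT=1$. To rule out $a_2$, a signal must put posterior probability more than $\gamma$ on $\omega_1$. Such signals have total probability at most $\gamma$, so $\lo\le\gamma$. Thus the factor $1/\mu_{\min}$ cannot simply be deleted from the earlier bounds.

Now let $\delta=0$ and add a constant $z$ to the receiver's utility for $a_1$. If $z\ge2\gamma$, then $\lo=\hi=1$. If $z\le-2\gamma$, then $0\le\lo\le\hi\le\gamma$. The fragility is confined to a window of shifts of width $4\gamma$.
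\end{example}

\paragraph{\bf How common are fragile instances?}
We next ask whether the window is always narrow. Start from an arbitrary instance with $n$ actions, and shift the receiver's utility for each action by an independent random constant with density at most $1/\sigma$. One may think of a small fixed cost of taking the action. Such shifts leave $\mu_{\min}$ unchanged and need not create an inducibility gap, so they do not repair the earlier bounds. We prove that, with $\eps=\gamma/\sigma$, \emph{the error in our bound has expectation at most}
\begin{equation}\label{eq:rate}
n\eps\Big(e\ln\frac1\eps+4\Big)
\end{equation}
(Theorem~\ref{thm:main}(ii)). The instance enters \eqref{eq:rate} only through its number of actions.

The logarithm and the constant $e$ come from an integral inequality in the proof, and one might expect to lose them with a better argument. We show that \emph{both are necessary} (Theorem~\ref{thm:tight}). When $\ln(1/\eps)\ll n\le\eps^{-o(1)}$, there are instances on which every error term that is valid for all sender utilities has expectation at least $(e-o(1))\,n\eps\ln(1/\eps)$. This is true on each side of \eqref{eq:CL} separately.

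\paragraph{\bf Application: a receiver with small regret}
Consider repeated persuasion of a learner whose average regret is $\nu$. On average over the shifts, the sender can secure $\OPT$ up to an error of order $\sqrt{(n\nu/\sigma)\ln(e\sigma/\nu)}$. If $\nu$ also bounds the swap regret, the sender cannot exceed $\OPT$ by more than the same order (Theorem~\ref{thm:learning}).

\subsection{Related Works}
The closest works are \cite{CL,LC}, from which we take the model and the two objectives. The idea of making a recommendation strict by mixing in a belief at which it is strictly optimal is also not ours. It is the robustification of \cite{CL}, and versions of it appear for Stackelberg games in \cite{GHWX} and for unknown priors in \cite{ZIX,LiLin}. In optimization terms it is mixing with a Slater point. Our Theorem~\ref{thm:main}(i) is a refinement of this argument, chosen so that its average can be determined. The main new contributions are that average and the matching construction. Yang and Zhang \cite{YZ} study the different question of computing $\lo$.

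Generic robustness is known in qualitative form. Lipnowski, Ravid, and Shishkin \cite{LRS} prove that, in finite models, tie-breaking does not affect the sender's value for almost every receiver utility. Gradwohl, Hu, and Smorodinsky \cite{GHS} characterize the finite instances that are robust to infinitesimal uncertainty about the receiver's utility, and conclude that this robustness is generic too. These results concern the limit of vanishing error in a fixed instance. Ours gives a rate at a positive error, uniformly over all instances.

Smoothed analysis is due to Spielman and Teng \cite{ST}. Our use of bounded densities, and of conditioning on all coordinates but one, follows Beier and V\"ocking \cite{BV}. Smoothed bounds on condition numbers are known for linear programs \cite{DST} and have been used for Stackelberg games \cite{ADY}. They perturb all entries of a matrix and depend on its dimensions. We perturb only $n$ numbers, and the state space may be infinite.

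The reduction from regret to approximate best response in Section~\ref{sec:learning} is that of \cite{LC}, which builds on \cite{DSS}.

\section{Model: Approximate Best Response on an Arbitrary State Space}\label{sec:model}
The state $\omega$ is drawn from an arbitrary probability space $(\Omega,\mu)$. The receiver has a set $A$ of $n\ge2$ actions. For each $a\in A$, the sender's utility $u(a,\cdot)$ is measurable with values in $[0,1]$, and the receiver's utility $v(a,\cdot)$ is integrable. A signaling scheme $\pi$ consists of a finite signal set $S$, chosen by the sender, and measurable functions $\pi(s|\cdot)\ge0$ that sum to $1$.

\paragraph{\bf Receiver's behavior and sender's objectives}
An action is a \emph{$\gamma$-best response} to a signal if its posterior expected utility for the receiver is within $\gamma$ of the maximum. A strategy $\rho$ chooses action $a$ after signal $s$ with probability $\rho(a|s)$. It is \emph{$(\gamma,\delta)$-best-responding} if, after each signal of positive probability, it puts weight at least $1-\delta$ on $\gamma$-best responses. With $U(\pi,\rho)$ denoting the sender's expected utility and $\rho$ ranging over these strategies, let
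\[
\lo(\gamma,\delta)=\sup_\pi\inf_\rho U(\pi,\rho),\qquad
\hi(\gamma,\delta)=\sup_\pi\sup_\rho U(\pi,\rho),\qquad
\OPT=\hi(0,0).
\]

\paragraph{\bf Pieces and partial schemes}
A \emph{piece} is a measurable function $y:\Omega\to[0,1]$. It describes the probability of sending one signal in each state. We write
\[
|y|=\int y\,d\mu,\qquad u(a,y)=\int y\,u(a,\cdot)\,d\mu,\qquad v(a,y)=\int y\,v(a,\cdot)\,d\mu ,
\]
and define the \emph{slack} of $a$ on $y$ as
\[
\slk_a(y)=v(a,y)-\max_{b\ne a}v(b,y).
\]
The ratio $\slk_a(y)/|y|$ is the \emph{advantage} of \cite{CL}. As a minimum of linear functions, the slack is superadditive and positively homogeneous. The set of pieces is weak* compact in $L^\infty(\mu)$, and all the functions just defined are weak* continuous.

A \emph{partial scheme} is a family $\by=(y_a)_{a\in A}$ of pieces with $\sum_a y_a\le1$. Its value is $U(\by)=\sum_a u(a,y_a)$. For $t\in\mathbb R$, it is \emph{$t$-obedient} if $\slk_a(y_a)\ge t|y_a|$ for all $a$. It is \emph{strictly $t$-obedient} if this inequality is strict whenever $|y_a|>0$. Let $W(t)$ and $W^+(t)$ be the suprema of $U(\by)$ over these two classes. Clearly $W^+(t)\le W(t)$, and $W(t)$ is attained by compactness. A partial scheme is \emph{completed} to a scheme by sending one extra signal $\bot$ with the remaining probability. The schemes behind our guarantees therefore use $n+1$ signals.

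\begin{lemma}\label{lem:partial}
For $\gamma\ge0$ and $0\le\delta<1$,
\[
\hi(\gamma,0)=W(-\gamma),\qquad \hi(\gamma,\delta)\le W(-\gamma)+\delta,\qquad \lo(\gamma,\delta)\ge(1-\delta)W^+(\gamma).
\]
In particular, $\OPT=W(0)$.
\end{lemma}
The proof is a revelation-principle argument and appears in Appendix~\ref{app:partial}.

\paragraph{\bf Smoothed instances}
For $\xi\in\mathbb R^A$, let $v^\xi(a,\omega)=v(a,\omega)+\xi_a$. A superscript $\xi$ on any quantity means that it is computed with $v^\xi$ in place of $v$.
\begin{definition}
A random vector $\xi\in\mathbb R^A$ is \emph{$\sigma$-smooth} if, for each $a$, the conditional distribution of $\xi_a$ given the other coordinates has a density bounded by $1/\sigma$.
\end{definition}
Independent coordinates that are uniform on $[0,\sigma]$, or Gaussian with variance $\sigma^2$, are examples. The realized $\xi$ is part of the instance and is known to the sender.

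\section{Main Result: Persuasion Without a Gap}\label{sec:main}
\begin{definition}
The \emph{reach} and the \emph{reserve} of action $a$ at advantage $t$ are the following maxima over pieces:
\[
P_a(t)=\max\big\{|y| : \slk_a(y)\ge t|y|\big\},\qquad
g_a(t)=\max_y\big\{\slk_a(y)-t|y|\big\}.
\]
For $\gamma>0$, with the convention $\gamma/0=\infty$, let
\begin{equation}\label{eq:D}
D(t,\gamma)=\max\Big\{\sum_{a\in A} m_a\min\Big\{1,\frac{\gamma}{g_a(t+\gamma)}\Big\}\ :\ 0\le m_a\le P_a(t),\ \sum_{a\in A} m_a\le1\Big\}.
\end{equation}
\end{definition}
We will see that $D(t,\gamma)$ bounds the cost of raising all advantages from $t$ to $t+\gamma$. It does not depend on $u$. For finite $\Omega$, each of $P_a(t)$ and $g_a(t)$ is the value of a linear program. Both are nonnegative and nonincreasing in $t$. Using the piece that attains $P_a(t')$ in the definition of $g_a(t)$ gives
\begin{equation}\label{eq:gP}
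g_a(t)\ \ge\ (t'-t)\,P_a(t')\qquad\text{for all } t<t'.
\end{equation}

\begin{theorem}\label{thm:main}
Let $(\Omega,\mu,v)$ be arbitrary, and let $\gamma>0$ and $0\le\delta<1$.
\begin{itemize}
\item[(i)] For every sender utility $u$,
\begin{equation}\label{eq:main}
\OPT-D(0,\gamma)-\delta\ \le\ \lo(\gamma,\delta)\ \le\ \hi(\gamma,\delta)\ \le\ \OPT+D(-\gamma,\gamma)+\delta .
\end{equation}
\item[(ii)] If $\xi$ is $\sigma$-smooth and $\eps=\gamma/\sigma\le1$, then for every $t\in\mathbb R$,
\[
\E\big[D^\xi(t,\gamma)\big]\ \le\ n\eps\Big(e\ln\frac1\eps+4\Big).
\]
\end{itemize}
\end{theorem}

The next theorem applies to every possible error term in \eqref{eq:main}, and not only to $D$.

\begin{theorem}\label{thm:tight}
For every $\zeta>0$ there is a constant $C$ with the following property. Let $\eps=\gamma/\sigma$, and suppose that
\[
C\ \le\ L\ \le\ \min\Big\{\ln\frac1{n\eps},\ \frac nC\Big\}.
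\]
Let $\xi$ be uniform on $[0,\sigma]^A$. Then there is a finite instance $(\Omega,\mu,v)$ with $n$ actions on which
\[
\E[B(\xi)]\ \ge\ (e-\zeta)\,n\eps L
\]
for every measurable function $B$ that satisfies at least one of the following conditions:
\begin{itemize}
\item $\hi^\xi(\gamma,0)\le\OPT^\xi+B(\xi)$ for all $\xi$ and all $u$;
\item $\lo^\xi(\gamma,0)\ge\OPT^\xi-B(\xi)$ for all $\xi$ and all $u$.
\end{itemize}
\end{theorem}

Let $\eps\to0$. If $n/\ln(1/\eps)\to\infty$ and $n=\eps^{-o(1)}$, we may take $L=\ln(1/(n\eps))=(1-o(1))\ln(1/\eps)$. The two theorems then show that the best possible expected error, in the worst case over instances, is
\[
(e+o(1))\;n\eps\ln(1/\eps).
\]
In the wider range $\ln(1/\eps)\le n\le\eps^{-0.99}$, they agree up to a constant factor.

Two further statements describe the unperturbed case. The first recovers the earlier bounds, in a stronger multiplicative form.

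\begin{corollary}\label{cor:old}
Let $g=\min_a g_a(0)$ and $0<\gamma<g$. Then
\[
(1-\delta)\Big(1-\frac\gamma g\Big)\OPT\ \le\ \lo(\gamma,\delta)\ \le\ \hi(\gamma,\delta)\ \le\ \Big(1+\frac\gamma g\Big)\OPT+\delta .
\]
If $\Omega$ is finite and the inducibility gap is $G>0$, then $g\ge\mu_{\min}G$. Under the assumptions of \eqref{eq:CL}, we have $G\ge\Delta$.
\end{corollary}
The quantity $g$ can be much larger than $\mu_{\min}G$. For instance, let $\omega$ be uniform on $[0,1]$ and let there be two actions with utilities $\omega$ and $1/2$. Then $g=1/8$, while no state has positive probability.

The second statement is a converse that holds on each instance.
\begin{proposition}\label{prop:converse}
Let $\Gap(\gamma)=\sup_u\big(\hi(\gamma,0)-\lo(\gamma,0)\big)$. For $0<\gamma<\gamma'$ and $t\in\{-\gamma,0\}$,
\[
D(t,\gamma)\ \le\ n\Big(\Gap(\gamma')+\frac{\gamma}{\gamma'-\gamma}\Big).
\]
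Consequently, as $\gamma\to0$, both terms $D$ in \eqref{eq:main} tend to $0$ if and only if $\Gap(\gamma)$ does.
\end{proposition}
The corollary and the proposition are proved in Appendix~\ref{app:main}.

\paragraph{Overview of the Proof of Theorem~\ref{thm:main}}
The theorem follows from two lemmas.

\begin{lemma}[Raising the advantage]\label{lem:raise}
For all $t\in\mathbb R$ and $\gamma>0$, we have $W^+(t+\gamma)\ge W(t)-D(t,\gamma)$.
\end{lemma}

\begin{lemma}[Averaging over one shift]\label{lem:average}
In the setting of Theorem~\ref{thm:main}(ii), each action $a$ satisfies
\[
\E\Big[P^\xi_a(t)\min\Big\{1,\frac{\gamma}{g^\xi_a(t+\gamma)}\Big\}\Big]\ \le\ \eps\Big(e\ln\frac1\eps+e+1\Big).
\]
\end{lemma}

Lemma~\ref{lem:raise} with $t=0$ gives $W^+(\gamma)\ge\OPT-D(0,\gamma)$. With $t=-\gamma$ it gives $W(-\gamma)\le\OPT+D(-\gamma,\gamma)$. Part (i) now follows from Lemma~\ref{lem:partial}. For part (ii), bound $m_a$ by $P^\xi_a(t)$ in \eqref{eq:D}, sum Lemma~\ref{lem:average} over the actions, and use $e+1<4$.

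Here is the reason for Lemma~\ref{lem:average}. An action is costly only when its reach is large and its reserve is small. By \eqref{eq:gP}, a large reach at one value of $\xi_a$ becomes a large reserve at any slightly higher value. So an action cannot stay costly for long as $\xi_a$ increases. It can, however, be costly once at each scale of its reach, which produces the logarithm. Sections~\ref{sec:robustify} and~\ref{sec:average} prove the two lemmas. Section~\ref{sec:tight} builds an instance in which every scale does contribute.

\subsection{Main Idea: Robustify or Abandon}\label{sec:robustify}
We keep a subset $A'$ of the recommendations and abandon the rest. Each recommendation that we keep is reinforced in proportion to how often it is used.

\begin{lemma}\label{lem:robustify}
Let $\by$ be $t$-obedient and let $\gamma>0$. Let $A'\subseteq A$ be such that $g_a(t+\gamma)>0$ for all $a\in A'$. Then
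\[
W^+(t+\gamma)\ \ge\ \frac1{1+\alpha}\sum_{a\in A'}u(a,y_a),\qquad\text{where}\quad \alpha=\sum_{a\in A'}\frac{\gamma|y_a|}{g_a(t+\gamma)} .
\]
\end{lemma}
\begin{proof}
Fix $\eta>0$. For $a\in A'$, let $\hat y_a$ attain $g_a(t+\gamma)$, and put $\alpha_a=(1+\eta)\gamma|y_a|/g_a(t+\gamma)$. Let $Z=1+\sum_{a\in A'}\alpha_a=1+(1+\eta)\alpha$, and define
\[
y'_a=\frac{y_a+\alpha_a\hat y_a}{Z}\quad(a\in A'),\qquad y'_a=0\quad(a\notin A').
\]
Since $\sum_a y_a\le1$ and $\hat y_a\le1$, this is a partial scheme. If $|y'_a|>0$, then $a\in A'$ and $|y_a|>0$. In that case superadditivity gives
\[
Z\big(\slk_a(y'_a)-(t+\gamma)|y'_a|\big)\ \ge\ -\gamma|y_a|+\alpha_a\,g_a(t+\gamma)\ =\ \eta\gamma|y_a|\ >\ 0 .
\]
So $\by'$ is strictly $(t+\gamma)$-obedient. As $u\ge0$, its value is at least $\frac1Z\sum_{a\in A'}u(a,y_a)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:raise}]
Let $\by$ attain $W(t)$, and take $A'=\{a: g_a(t+\gamma)>\gamma\}$. We have $u(a,y_a)\le|y_a|$, and $z/(1+\alpha)\ge z-\alpha$ for $z\in[0,1]$. Hence Lemma~\ref{lem:robustify} yields
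\[
W^+(t+\gamma)\ \ge\ U(\by)-\sum_{a\notin A'}|y_a|-\alpha\ =\ W(t)-\sum_{a\in A}|y_a|\min\Big\{1,\frac\gamma{g_a(t+\gamma)}\Big\}.
\]
The numbers $m_a=|y_a|$ are feasible in \eqref{eq:D}, so the last sum is at most $D(t,\gamma)$.
\end{proof}

\subsection{Upper Bounding the Expected Error: Proof of Lemma~\ref{lem:average}}\label{sec:average}
The constant $e$ comes from the following inequality.

\begin{lemma}\label{lem:integral}
Let $J\ge1$. Let $x,f:(0,J)\to[0,1]$, with $x$ nondecreasing and $f$ nonincreasing, and suppose that
\begin{equation}\label{eq:hyp}
(\tau'-\tau)\,x(\tau)\,f(\tau')\le1\qquad\text{for all }0<\tau<\tau'<J .
\end{equation}
Then $\int_0^J x(\tau)f(\tau)\,d\tau\le e\ln J+e$.
\end{lemma}
\begin{proof}
The integral is at most $J$, so we may assume $J>e$. By monotonicity, the set $I$ on which both $x$ and $f$ are at least $e/J$ is an interval, possibly empty. Outside $I$ we have $xf\le e/J$, which contributes at most $e$. It remains to show that $\Theta=\int_I xf$ is at most $e\ln J$. We may assume $\Theta>e$.

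We use the integral itself as the new variable. The map $\tau\mapsto\int_{\inf I}^{\tau}xf$ is a bi-Lipschitz increasing bijection from the interior of $I$ to $(0,\Theta)$. Let $\tau(\theta)$ be its inverse, and put
\[
X(\theta)=\ln x(\tau(\theta)),\qquad Y(\theta)=\ln f(\tau(\theta)).
\]
Both take values in $[-\ell,0]$, where $\ell=\ln J-1$. The derivative of $\tau(\theta)$ is $\exp(-X-Y)$ almost everywhere. For $0<\theta<\Theta-e$, Jensen's inequality gives
\[
\ln\big(\tau(\theta+e)-\tau(\theta)\big)
=\ln\int_0^e \exp\big(-(X+Y)(\theta+z)\big)\,dz
\ \ge\ 1-\frac1e\int_0^e (X+Y)(\theta+z)\,dz .
\]
By \eqref{eq:hyp}, the left side is at most $-X(\theta)-Y(\theta+e)$. Therefore
\begin{equation}\label{eq:jensen}
1\ \le\ \frac1e\int_0^e\Big(\big[X(\theta+z)-X(\theta)\big]+\big[Y(\theta+z)-Y(\theta+e)\big]\Big)\,dz .
\end{equation}
If a function takes values in $[-\ell,0]$, then translating the interval of integration by a distance $z$ changes its integral by at most $z\ell$. Integrating \eqref{eq:jensen} over $\theta\in(0,\Theta-e)$ thus gives
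\[
\Theta-e\ \le\ \frac1e\int_0^e\big(z\ell+(e-z)\ell\big)\,dz\ =\ e\ell .
\]
Hence $\Theta\le e(1+\ell)=e\ln J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The function $g_a^\xi(t)$ is Lipschitz in $\xi$. The function $P_a^\xi(t)$ is upper semicontinuous in $\xi$, because the set of pieces is compact and the constraint $\slk^\xi_a(y)\ge t|y|$ is closed in $(y,\xi)$. So these functions and $D^\xi$ are measurable.

Condition on all coordinates of $\xi$ other than $\xi_a$. Let $P$ and $g$ be the reach and reserve of $a$ when $\xi_a=0$. Setting $\xi_a=z$ adds $z|y|$ to $\slk_a(y)$, so
\[
P_a^\xi(t)=P(t-z),\qquad g_a^\xi(t+\gamma)=g(t+\gamma-z).
\]
Let $J=1/\eps$. For $0<\tau<J$, let $z(\tau)$ be the $(\tau/J)$-quantile of the conditional distribution of $\xi_a$. The distribution function is $(1/\sigma)$-Lipschitz and $\sigma/J=\gamma$, so
\begin{equation}\label{eq:quantile}
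z(\tau')-z(\tau)\ \ge\ \gamma(\tau'-\tau)\qquad\text{for }\tau<\tau'.
\end{equation}
Define
\[
x(\tau)=P(t-z(\tau)),\qquad f_0(\tau)=\min\Big\{1,\frac{\gamma}{g(t+\gamma-z(\tau))}\Big\}.
\]
The conditional expectation that we must bound is $\eps\int_0^J xf_0$. Extend $f_0$ by zero to $[J,\infty)$, and let $f(\tau)=f_0(\tau+1)$. Then $x$ is nondecreasing, and $f_0$ and $f$ are nonincreasing.

We check \eqref{eq:hyp}. It is trivial if $\tau'+1\ge J$. Otherwise \eqref{eq:gP} and \eqref{eq:quantile} give
\[
g\big(t+\gamma-z(\tau'+1)\big)\ \ge\ \big(z(\tau'+1)-z(\tau)-\gamma\big)\,x(\tau)\ \ge\ \gamma(\tau'-\tau)\,x(\tau),
\]
which implies \eqref{eq:hyp}. Since $f_0\ge f$ and $x\le1$, Lemma~\ref{lem:integral} gives
\[
\int_0^J xf_0\ \le\ \int_0^J xf+\int_0^J(f_0-f)\ =\ \int_0^J xf+\int_0^1 f_0\ \le\ e\ln J+e+1 .
\]
Multiply by $\eps$ and average over the other coordinates.
\end{proof}

\subsection{Lower Bounding the Expected Error: Proof of Theorem~\ref{thm:tight}}\label{sec:tight}
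Multiplying $v$, $\gamma$ and $\sigma$ by a common factor changes nothing, so we take $\sigma=1$ and $\gamma=\eps$. (For the same reason, the utilities below can be moved into $[0,1]$ without changing $\eps$.) Fix $\eta\in(0,1/10)$, small in terms of $\zeta$. The constant $C$ will be large in terms of $\eta$.

The instance works as follows. To make a target action competitive, the sender uses a \emph{recipe}. Recipe $q$ raises the target's advantage by $q$, supports a recommendation of probability $x(q)$, and uses up a set $N(q)$ of \emph{licenses}. A license $r$ can instead be spent on inducing another action, with probability $p(r)$. When the shifts make recipe $q$ barely sufficient, we choose a sender utility that rewards this second use for a set $H(q)$ of licenses. Recipe $q$ needs none of them, but every better recipe does. Any extra advantage is then expensive.

\paragraph{Recipes and licenses}
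Put
\[
K=\Big\lfloor\frac{(1-\eta)L}{\eta}\Big\rfloor,\qquad d=\Big\lceil\frac{L}{\ln2}\Big\rceil,\qquad w=\eta\gamma e^{L},\qquad h=\frac wK,\qquad \lambda=(1-5\eta)\,\eta\,e^{1-\eta}.
\]
The assumption on $L$ gives $nw\le\eta$. The set $Q$ of recipes consists of the multiples of $h2^{-d}$ in $[0,w)$. Their spacing is $h2^{-d}\le we^{-L}=\eta\gamma$. Each $q\in Q$ has a unique expansion
\[
q=h\Big(k(q)+\sum_{l=1}^d\beta_l(q)2^{-l}\Big),\qquad k(q)\in\{0,\dots,K-1\},\quad \beta_l(q)\in\{0,1\}.
\]
The set of licenses is $R=\{r_0,\dots,r_{K-1}\}\cup\{r'_1,\dots,r'_d\}$. Let $p(r_k)=1-5\eta$ and $p(r'_l)=\lambda2^{-l}$, and extend $p$ additively to sets. Define
\begin{align*}
x(q)&=\eta e^{-\eta k(q)}, & N(q)&=\{r_k:k<k(q)\}\cup\{r'_l:\beta_l(q)=1\},\\
\Lambda(q)&=\frac{\lambda}{h\,x(q)}, & H(q)&=\{r_{k(q)}\}\cup\{r'_l:\beta_l(q)=0\}.
\end{align*}

\begin{claim}\label{claim:recipes}
For all $q,q'\in Q$:
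\begin{itemize}
\item[(a)] $N(q)\cap H(q)=\emptyset$ and $x(q)+p(H(q))\le1-\eta$;
\item[(b)] $\gamma\Lambda(q)\le1$;
\item[(c)] $p\big(H(q)\cap N(q')\big)\ge\Lambda(q)\,x(q')\,(q'-q)$.
\end{itemize}
\end{claim}
\begin{proof}
(a) Disjointness is immediate. Since $\lambda\le e\eta$, the sum is at most $\eta+(1-5\eta)+e\eta\le1-\eta$.

(b) We have $\gamma\Lambda(q)\le \gamma eKe^{\eta K}/w\le eL\eta^{-2}e^{-\eta L}$. This is at most $1$ for $L\ge C$.

(c) We may assume $q'>q$. Suppose first that $j=k(q')-k(q)\ge1$. Then $r_{k(q)}\in H(q)\cap N(q')$, so the left side is at least $1-5\eta$. Since $q'-q\le(j+1)h$ and $\max_{z}ze^{-\eta z}=1/(e\eta)$, the right side is at most
\[
\lambda(j+1)e^{-\eta j}\ \le\ \frac{\lambda e^\eta}{e\eta}\ =\ 1-5\eta .
\]
If $k(q')=k(q)$, the right side equals $\lambda\sum_l(\beta_l(q')-\beta_l(q))2^{-l}$. The left side is the sum of the positive terms of this expression.
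\end{proof}

\paragraph{The instance}
Let $n'=n-2|R|-2$. Since $|R|\le L/\eta+2L$ and $n\ge CL$, we have $n'\ge(1-\eta)n$. The $n$ actions are the targets $a_1,\dots,a_{n'}$, two actions $b$ and $b_*$, and two actions $b_r$ and $c_r$ for each $r\in R$.

There is one \emph{token} state for each recipe $q$, each license $r$, and each target index $i$. We write $y(q)$, $y(r)$ and $y(i)$ for the values of a piece at these states. All tokens have the same probability $\kappa>0$. We take $\kappa$ so small that their total probability is below every $x(q)$ and every $p(r)$, and hence below $\eta$. The remaining states are called \emph{plain}, and for the moment they form a nonatomic space.

For a large number $M\ge2$, define the receiver's utility by
\begin{align*}
v(a_i,y)&=-\sum_{j\ne i}y(j),\\
v(b,y)&=-\sum_{q\in Q}q\,x(q)\,y(q),\\
v(b_*,y)&=M\Big(\sum_{q\in Q}x(q)\,y(q)-|y|\Big)-|y|,\\
v(b_r,y)&=M\Big(\sum_{q:\,r\in N(q)}y(q)-y(r)\Big)-|y|,\\
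v(c_r,y)&=M\Big(p(r)\,y(r)-|y|-\sum_{j}y(j)\Big)+|y|,
\end{align*}
where $j$ runs over target indices. Each line has the form $k_0|y|+\sum_\omega k_\omega y(\omega)$, with a sum over tokens. It therefore comes from the utility that equals $k_0$ on plain states and $k_0+k_\omega/\kappa$ at token $\omega$. Informally, $b$ is the action that a target has to beat, $b_*$ prevents an overdose of recipes, and $b_r$ enforces the use of license $r$.

For each pair $(i,q)$, fix pairwise disjoint sets of states $E$ and $E_r$, $r\in H(q)$, as follows.
\begin{itemize}
\item The tokens in $E$ are $i$, $q$, and the licenses in $N(q)$, and $\mu(E)=x(q)$.
\item The only token in $E_r$ is $r$, and $\mu(E_r)=p(r)$.
\end{itemize}
Such sets exist by Claim~\ref{claim:recipes}(a) and the choice of $\kappa$. Only finitely many sets are chosen in total, and $v(a,\cdot)$ is constant on plain states. So we may merge plain states that belong to the same sets, which makes $\Omega$ finite.

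Let $u_{i,q}$ be the sender utility that pays $1$ for action $a_i$ on $E$, pays $1$ for each action $c_r$ with $r\in H(q)$ in every state, and pays $0$ otherwise. Choose $M$ so large that
\begin{equation}\label{eq:M}
\frac{2|R|+2+2/\gamma}{M}\ \le\ \frac{\eta\gamma\lambda}{h}.
\end{equation}

\begin{claim}\label{claim:jump}
Let $t\in\{-\gamma,0\}$, $\xi\in[0,1]^A$, and $\tau=\xi_b-\xi_{a_i}$. Suppose that $q\in Q$ satisfies
\begin{equation}\label{eq:window}
\tau+t\ \le\ q\ \le\ \tau+t+\eta\gamma .
\end{equation}
Then the following hold for the utilities $u_{i,q}$ and $v^\xi$.
\begin{itemize}
\item[(a)] $W^\xi(t)\ge x(q)+p(H(q))$.
\item[(b)] If $\by$ is $0$-obedient and $v^\xi(a_i,y_{a_i})-v^\xi(b,y_{a_i})\ge(t+\gamma)|y_{a_i}|$, then
\[
U(\by)\ \le\ x(q)+p(H(q))-(1-2\eta)\frac{\gamma\lambda}{h}.
\]
\end{itemize}
\end{claim}
\begin{proof}
On a piece $y$, the shifts change the difference between any two actions by at most $|y|$. We use this throughout.

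(a) Recommend $a_i$ on $E$, and $c_r$ on $E_r$ for $r\in H(q)$. This partial scheme has the stated value.

For $y=\mathbf 1_E$ we have $v(a_i,y)=0$ and $v(b,y)=-q|y|$. The other targets have value $-1$, the actions $b_*$ and $b_r$ have value $-|y|$, and each $c_r$ has value at most $-(M-1)|y|$. All these are at most $-|y|$. After the shifts, $a_i$ thus beats $b$ by $(q-\tau)|y|\ge t|y|$, and it is at least as good as every other action.

For $y=\mathbf 1_{E_r}$ we have $v(c_r,y)=|y|$, and every other action has value at most $0$. So $c_r$ is a best response after the shifts. As $t\le0$, the partial scheme is $t$-obedient.

(b) Write $y=y_{a_i}$. We compare $a_i$ with $b$, $b_*$ and $b_r$ on $y$. Using $v(a_i,y)\le0$ and $|y|\le1$, we get
\begin{align}
\sum_{q'}q'x(q')\,y(q')&\ \ge\ (\tau+t+\gamma)|y|,\label{eq:c1}\\
\sum_{q'}x(q')\,y(q')&\ \le\ |y|+\frac2M,\label{eq:c2}\\
\sum_{q':\,r\in N(q')}y(q')&\ \le\ y(r)+\frac2M\qquad(r\in R).\label{eq:c3}
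\end{align}
Comparing $c_r$ with $a_i$ on $y_{c_r}$ gives $v(c_r,y_{c_r})\ge-\sum_jy_{c_r}(j)-|y_{c_r}|$. This implies $M\big(p(r)y_{c_r}(r)-|y_{c_r}|\big)\ge-2$. Since $y_{c_r}(r)\le1-y(r)$, we obtain
\begin{equation}\label{eq:c4}
|y_{c_r}|\ \le\ p(r)\big(1-y(r)\big)+\frac2M .
\end{equation}

Let $\theta=\Lambda(q)(\tau+t+\gamma-q)$. By \eqref{eq:window} and Claim~\ref{claim:recipes}(b), we have $(1-\eta)\gamma\Lambda(q)\le\theta\le1$. The licenses of $H(q)$ that $y$ uses up are worth
\begin{align*}
\sum_{r\in H(q)}p(r)\,y(r)
&\ \ge\ \sum_{q'}y(q')\,p\big(H(q)\cap N(q')\big)-\frac2M &&\text{by \eqref{eq:c3}}\\
&\ \ge\ \Lambda(q)\sum_{q'}x(q')\,y(q')\,(q'-q)-\frac2M &&\text{by Claim~\ref{claim:recipes}(c)}\\
&\ \ge\ \theta|y|-\frac{2+2/\gamma}{M} &&\text{by \eqref{eq:c1} and \eqref{eq:c2}.}
\end{align*}
The first line also uses $p(H(q))\le1$, and the last uses $0\le q\Lambda(q)\le1/\gamma$.

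The sender earns at most $\min\{x(q),|y|\}$ from $a_i$. Together with \eqref{eq:c4} and \eqref{eq:M}, this gives
\[
U(\by)\ \le\ \min\{x(q),|y|\}-\theta|y|+p(H(q))+\frac{\eta\gamma\lambda}h
\ \le\ (1-\theta)\,x(q)+p(H(q))+\frac{\eta\gamma\lambda}h .
\]
Finally, $\theta x(q)\ge(1-\eta)\gamma\lambda/h$.
\end{proof}

\paragraph{The error on the event \eqref{eq:window}}
Take $t=-\gamma$ if $B$ satisfies the first condition of the theorem, and $t=0$ otherwise. We claim that whenever \eqref{eq:window} holds for some pair $(i,q)$,
\begin{equation}\label{eq:Blarge}
B(\xi)\ \ge\ (1-2\eta)\,\gamma\lambda/h .
\end{equation}
Use the sender utility $u_{i,q}$. If $t=-\gamma$, then Claim~\ref{claim:jump}(a) bounds $\hi^\xi(\gamma,0)=W^\xi(-\gamma)$ from below, and (b) bounds $\OPT^\xi=W^\xi(0)$ from above. This gives \eqref{eq:Blarge}.

If $t=0$, then (a) bounds $\OPT^\xi$ from below. Against any scheme, let the receiver play $b$ whenever $b$ is a $\gamma$-best response, and an exact best response otherwise. The signals leading to $b$ pay the sender nothing. The other signals, grouped by action, form a partial scheme that satisfies the hypotheses of (b). So (b) bounds $\lo^\xi(\gamma,0)$ from above, and \eqref{eq:Blarge} follows again.

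\paragraph{The probability of the event}
The spacing of $Q$ is at most $\eta\gamma$. So a suitable $q$ exists as soon as some target $a_i$ satisfies
\[
\xi_b-\xi_{a_i}+t\in[0,w'],\qquad\text{where } w'=w-\eta\gamma .
\]
For large $C$ we have $w'=(1-e^{-L})w\ge(1-\eta)w$ and $w+\gamma\le2\eta$. Given any value $\xi_b\ge w+\gamma$, these $n'$ events are independent and each has probability $w'$. Since $n'w'\le\eta$, inequality \eqref{eq:Blarge} holds with probability at least
\[
(1-2\eta)\big(1-e^{-n'w'}\big)\ \ge\ (1-2\eta)(1-\eta)\,n'w'\ \ge\ (1-5\eta)\,nw .
\]
Taking $u=0$ shows that $B\ge0$ everywhere. Using $w/h=K$ and $\eta K\ge(1-2\eta)L$, we conclude that
\[
\E[B(\xi)]\ \ge\ (1-5\eta)(1-2\eta)\,n\gamma\lambda K\ \ge\ (1-5\eta)^2(1-2\eta)^2e^{1-\eta}\,n\eps L .
\]
For small $\eta$, this is at least $(e-\zeta)\,n\eps L$. \qed

\section{Application: Learning Agents on Arbitrary State Spaces}\label{sec:learning}
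We now combine our bounds with the reduction of \cite{LC}. We include its short proof because our state space may be infinite.

\paragraph{\bf Model}
Fix a finite signal set $S\supseteq A\cup\{\bot\}$ and a horizon $T$. In round $k$, the sender chooses a scheme $\pi^k$ and the receiver chooses a strategy $\rho^k$, both measurably in the history. Then a fresh state $\omega^k\sim\mu$, a signal $s^k\sim\pi^k(\cdot|\omega^k)$ and an action $a^k\sim\rho^k(\cdot|s^k)$ are drawn. The receiver has \emph{average swap regret at most $\nu$} if, against every sender and for every map $\phi:S\times A\to A$,
\[
\frac1T\,\E\sum_{k=1}^T\Big(v\big(\phi(s^k,a^k),\omega^k\big)-v(a^k,\omega^k)\Big)\ \le\ \nu .
\]
The receiver has \emph{average regret at most $\nu$} if this holds for the maps $\phi$ that depend on the signal only. In a smoothed instance, $\xi$ is drawn once, before round $1$.

\begin{theorem}\label{thm:learning}
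The following hold for every instance and every $\gamma>0$.
\begin{itemize}
\item[(i)] There is a fixed scheme whose expected average utility is at least $\OPT-D(0,\gamma)-\nu/\gamma$ against every receiver with average regret at most $\nu$.
\item[(ii)] Against a receiver with average swap regret at most $\nu$, no sender has expected average utility above $\OPT+D(-\gamma,\gamma)+\nu/\gamma$.
\end{itemize}
Suppose that $\xi$ is $\sigma$-smooth and $0<\nu\le\sigma/n$. Then, for a choice of $\gamma$ that depends only on $n$, $\nu$ and $\sigma$, each of the two errors has expectation at most
\[
6\sqrt{\frac{n\nu}{\sigma}\,\ln\frac{e\sigma}{\nu}}\ .
\]
\end{theorem}
\begin{proof}
Define the pieces $y_{s,a}(\omega)=\frac1T\sum_k\E[\pi^k(s|\omega)\rho^k(a|s)]$, which sum to $1$. Each state is independent of the preceding history. So the sender's expected average utility is $\sum_{s,a}u(a,y_{s,a})$, and the receiver's average gain from $\phi$ is $\sum_{s,a}\big(v(\phi(s,a),y_{s,a})-v(a,y_{s,a})\big)$.

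(i) In every round, use the completion of a partial scheme $\by$ that attains $W(\gamma)$. Then $y_{s,a}=\bar\rho(a|s)\,\pi(s|\cdot)$, where $\bar\rho=\frac1T\sum_k\E[\rho^k]$. Let $\phi$ obey each recommendation and best respond to $\bot$. The regret bound gives
\[
\gamma\sum_{a\in A}\big(1-\bar\rho(a|a)\big)|y_a|\ \le\ \nu .
\]
So the sender earns at least $W(\gamma)-\nu/\gamma$. By Lemma~\ref{lem:raise}, $W(\gamma)\ge\OPT-D(0,\gamma)$.

(ii) Let $\phi(s,a)$ maximize $v(\cdot,y_{s,a})$. The swap regret bound gives $\sum_{s,a}\max\{0,-\slk_a(y_{s,a})\}\le\nu$. Hence the pieces with $\slk_a(y_{s,a})<-\gamma|y_{s,a}|$ have total mass at most $\nu/\gamma$. Summing the other pieces over $s$ gives a $(-\gamma)$-obedient partial scheme. So the sender earns at most $W(-\gamma)+\nu/\gamma$, and Lemma~\ref{lem:raise} applies again.

For the last statement, let $\ell=\ln(e\sigma/\nu)$ and $\gamma=\sqrt{\nu\sigma/(n\ell)}$, so that $\eps\le1$. Both $n$ and $\ell$ are at most $\sigma/\nu$. Hence $1/\eps\le(\sigma/\nu)^{3/2}$ and $e\ln(1/\eps)+4\le5\ell$. By Theorem~\ref{thm:main}(ii), each expected error is at most $5n\eps\ell+\nu/\gamma=6\sqrt{n\nu\ell/\sigma}$.
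\end{proof}

For comparison, \cite{LC} gives errors of order $\sqrt\nu$ in (i) and $\nu$ in (ii), with constants that depend on $1/(\mu_{\min}G)$. On a fixed finite instance with a positive gap, their rates are better as $\nu\to0$. The smoothed bound above is uniform over all instances.

\section{Conclusion and Discussion}
The two-sided guarantee of \cite{CL} extends to every persuasion instance with finitely many actions. On average over small shifts of the receiver's utility, its error depends only on $n$ and $\eps=\gamma/\sigma$. The best possible such error is $(e+o(1))\,n\eps\ln(1/\eps)$ when $\ln(1/\eps)\ll n\le\eps^{-o(1)}$.

The result also covers the usual entrywise Gaussian model. Suppose that $\Omega$ is finite and every entry of $v$ receives independent Gaussian noise of variance $\sigma_0^2$. The row means of the noise are independent of the centered rows, and they are $\sigma$-smooth with $\sigma=\sigma_0\sqrt{2\pi/|\Omega|}$. After conditioning on the centered rows, Theorem~\ref{thm:main}(ii) applies with this $\sigma$, for every prior.

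Two questions remain open. First, Theorem~\ref{thm:tight} concerns error terms that hold for all sender utilities at once, as in \eqref{eq:CL}, and its proof chooses $u$ after $\xi$. If $u$ is fixed in advance, order $n\eps$ is still necessary. To see this, take one state, $v=0$, an even $n$, and $\xi$ uniform on $[0,\sigma]^A$. Let $u=1$ on half of the actions and $u=0$ on the rest. Then $\hi^\xi(\gamma,0)-\lo^\xi(\gamma,0)=1$ whenever the largest shifts in the two halves are within $\gamma$ of each other. Each of them lies in $[\sigma(1-2/n),\sigma]$ with probability at least $1-1/e$. Cutting this interval into $\lceil2/(n\eps)\rceil$ equal cells and applying the Cauchy--Schwarz inequality shows that the event has probability $\Omega(\min\{1,n\eps\})$. We do not know whether the logarithm is needed for a fixed $u$.

Second, our construction uses order $\ln(1/\eps)$ auxiliary actions. We do not know whether the full logarithm is needed when $n$ is constant.

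\appendix
\section{Missing Proofs from Section~\ref{sec:model}}\label{app:partial}
\subsection{Proof of Lemma~\ref{lem:partial}}
Let $\rho$ be $(\gamma,\delta)$-best-responding to $\pi$. Put $y_a=\sum_s\rho(a|s)\,\pi(s|\cdot)$, where the sum is over the signals of positive probability to which $a$ is a $\gamma$-best response. By superadditivity of the slack, $\by$ is $(-\gamma)$-obedient. The omitted pairs $(s,a)$ have total probability at most $\delta$. Hence $U(\pi,\rho)\le U(\by)+\delta\le W(-\gamma)+\delta$.

Conversely, complete a $(-\gamma)$-obedient partial scheme $\by$. Obeying each recommendation and best responding to $\bot$ is a $(\gamma,0)$-best-responding strategy. It gives the sender at least $U(\by)$, because $u\ge0$. So $\hi(\gamma,0)\ge W(-\gamma)$.

Finally, complete a strictly $\gamma$-obedient partial scheme $\by$. If $|y_a|>0$, then $a$ is the only $\gamma$-best response to the signal $a$. Every $(\gamma,\delta)$-best-responding strategy plays it with probability at least $1-\delta$, so the sender earns at least $(1-\delta)U(\by)$. \qed

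\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Corollary~\ref{cor:old}}
Apply Lemma~\ref{lem:robustify} with $A'=A$ to a partial scheme that attains $W(t)$. For $t=-\gamma$ we have $\alpha\le\gamma/g$, and so $W(-\gamma)\le(1+\gamma/g)\,W(0)$. For $t=0$ we have $g_a(\gamma)\ge g_a(0)-\gamma\ge g-\gamma>0$. Hence $\alpha\le\gamma/(g-\gamma)$ and $W^+(\gamma)\ge(1-\gamma/g)\,W(0)$. Lemma~\ref{lem:partial} now gives the stated inequalities.

Suppose that $\Omega$ is finite, $\mu_{\min}>0$, and action $a$ beats all others by $G$ at the belief $\mu_a$. Then $y(\omega)=\mu_{\min}\,\mu_a(\omega)/\mu(\omega)$ is a piece with $\slk_a(y)\ge\mu_{\min}G$. So $g\ge\mu_{\min}G$. Under the assumptions of \eqref{eq:CL}, the point mass on a state where $a$ is best shows that $G\ge\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}
Fix $a$, and let $u$ pay $1$ for action $a$ and $0$ otherwise. By Lemma~\ref{lem:partial}, $\hi(\gamma',0)=P_a(-\gamma')\ge P_a(t)$. The receiver can avoid $a$ unless it is the only $\gamma'$-best response, so $\lo(\gamma',0)\le P_a(\gamma')$. Therefore
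\[
P_a(t)\ \le\ \Gap(\gamma')+P_a(\gamma').
\]
By monotonicity and \eqref{eq:gP}, $g_a(t+\gamma)\ge g_a(\gamma)\ge(\gamma'-\gamma)P_a(\gamma')$. It follows that
\[
P_a(t)\min\Big\{1,\frac{\gamma}{g_a(t+\gamma)}\Big\}\ \le\ \Gap(\gamma')+\frac{\gamma}{\gamma'-\gamma}.
\]
Summing over $a$ proves the inequality. Taking $\gamma'=\sqrt\gamma$ shows that both terms $D$ vanish in the limit if $\Gap$ does. The reverse implication is Theorem~\ref{thm:main}(i). \qed

\end{document}
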